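# THE BEST SAFE UPDATE UNDER SHARED-FACTOR SHIFT: WEAK READS AND UNKNOWN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a shift, a task with slow labels must be updated from the labels of faster tasks. An update is safe if its improvement over not adapting is unaffected by the unread part of the shift. A recent theorem finds the best safe update, a projection, when the early labels carry no information about that part and the second moment of the served inputs is known. What is best without these two conditions? We give the exact answer for every design of the early labels and every number of unlabelled inputs. One update, computed from a convex program, is safe under every input law. Under each law, it also improves at least as much as any other update with this property, nonlinear and randomized updates included. On weakly read directions it can nearly double the projection's improvement. We also solve the unrestricted worst-case problem, whose value was previously only bracketed. When the unread directions carry no information, we determine up to absolute constants how many inputs safety requires.

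## 1 INTRODUCTION

A deployed model learns about clicks long before it learns about purchases. When the data shift, the purchase prediction has to be revised from the click labels alone. Anonymous (2026) models the shift as a change $\theta$ in the gains of factors that all tasks share. The early labels leave a subspace $U$ of changes *unread*, and an update is *safe* if moving $\theta$ along $U$ does not alter its improvement over not adapting. Theorem 1 of that paper, which we call the source, shows that the *projected update* is the best safe update.

That theorem needs two conditions. The early labels must say nothing at all about $U$, and the second moment $G$ of the slow task's features must be known. The source's own method, FLAG, meets neither. It places weakly read directions in $U$, where optimality is proved only up to a gap (Proposition 9 there), and it estimates $G$ from a sample. Both departures matter (Section 2).

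We remove both conditions. Our contributions are:

- **The best safe update.** For every design and every number $n$ of inputs, the *equalized update* is the best safe update under all input laws simultaneously (Theorem 1). The source's theorem is the case of known $G$ and no weak reads. A least favourable prior cannot prove the general case, since the optimum need not be a Bayes rule for any admissible law of the change.
- **The exact worst case.** For known $G$ we find the best worst-case improvement over all updates, which closes the source's gap (Theorem 2). We also give the sharp factor by which the projection can be beaten (Proposition 1).
- **The number of inputs.** With $d$ wholly unread directions of leverage at most $\kappa$, keeping a share $1-\epsilon$ of the known-$G$ improvement takes order $\kappa(\log d+1/\epsilon)$ inputs (Theorem 3).

## 2 THE PROJECTED UPDATE OUTSIDE ITS ASSUMPTIONS

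Two examples with two gains show what can fail. In both, the slow task's mean changes by $z^\top\theta$ at an input with features $z$, and errors are squared.

**An estimated projection can lose by any amount.** Let $\theta=(a,c)$ with $a\sim\mathcal N(0,1)$, and observe only $y\sim\mathcal N(a,1)$. Let $z$ be $(1,1)$ or $(0,2)$ with equal probability. The projected update is $(z_a-\beta z_c)y/2$ with $\beta=1/5$.

Now estimate $\beta$ by least squares on earlier inputs, a share $s$ of which equal $(1,1)$. The estimate $\hat\beta=s/(4-3s)$ is strictly convex in $s$, so $\mathbb E\hat\beta>\beta$ at every sample size. On a new input, the improvement depends on $c$ through the term $\tfrac52ac(\beta-\mathbb E\hat\beta)$. With $c=ta$, its average tends to $-\infty$ as $t$ grows.

**The projection discards information that is safe to use.** Let $\theta=(a,b)$ with $a\sim\mathcal N(0,\lambda)$ and $b$ unrestricted. Observe $(y_a,y_b)\sim\mathcal N(\theta,I)$, so each gain is measured in units of its own noise. Let $z=(e,\gamma e')$, where $\mathbb Ee^2=\mathbb Ee'^2=1$ and $\mathbb Eee'=\rho$. The projected update ignores $y_b$, and its average improvement is $(1-\rho^2)\lambda^2/(1+\lambda)$.

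Consider instead $(1-\rho)e\,y_a+\gamma(e'-e)y_b$. Its error is $(\rho a+\gamma b)e$ plus label noise, so its improvement is

$$(1-\rho^2)a^2-(1-\rho)^2-2\gamma^2(1-\rho).\tag{1}$$

This does not involve $b$, so the update is safe. At $\lambda=1$, $\rho=.9$ and $\gamma=.1$ it averages $.178$, against $.095$ for the projection.

## 3 FROM THE PROJECTED UPDATE TO THE EQUALIZED UPDATE

### 3.1 Model and problem

**The early labels.** As in the source, the factors and readouts are known, and the centred early labels are $Z\theta+\varepsilon$ with $\theta\in\mathbb R^k$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Put $F=Z^\top Z/\sigma^2$. We allow $U$ to be any proper subspace containing $\ker F$, and write $d=\dim U$.

Choose linear coordinates $\theta=(a,b,c)$ in which

$$U=\{a=0\},\qquad \ker F=\{a=0,\ b=0\},\qquad \theta^\top F\theta=|a|^2+|b|^2.$$

Thus $a$ is read, $b$ is weakly read and $c$ is not read at all. With $\eta=(a,b)\in\mathbb R^m$, the labels amount to $y\sim\mathcal N(\eta,I_m)$ and independent noise.

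**The change.** Let $\Gamma$ contain all laws of $\theta$ with finite second moments and $a\sim\mathcal N(0,V)$, for a given $V\succ0$. This is the source's class $\Gamma_v$ in the new coordinates, with a moment condition so that all averages exist. If $U$ is spanned by eigenvectors of $F$, then $V=\operatorname{diag}(vf_j)$, where the $f_j$ are the remaining eigenvalues. FLAG chooses $U$ so that $V\succeq I$.

**The inputs.** The slow task's mean at input $x$ changes by $z(x)^\top\theta$, where $z=(z_a,z_b,z_c)$. Write $z_\eta=(z_a,z_b)$ and $z_U=(z_b,z_c)$. We see inputs $x_1,\dots,x_n$, independent of one another and of the labels, from an unknown law $P$. We must predict at $x_1$. An *input law* is any $P$ with $\mathbb E|z|^2<\infty$. Set

$$G=\mathbb E\,zz^\top,\qquad G_n=\frac1n\sum_{i=1}^n z(x_i)z(x_i)^\top.$$

**Problem.** An *update* is any measurable real function $h(y,\omega;x_1,\dots,x_n)$, where $\omega$ is a random seed. It is added to the frozen prediction at $x_1$. The source's updates have the special form $z(x_1)^\top\delta$. The improvement of $h$ is

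$$\mathcal I_P(h;\theta)=\mathbb E\big[(z(x_1)^\top\theta)^2-(h-z(x_1)^\top\theta)^2\big],$$

where the expectation is over labels, seed and inputs.

Call $h$ *safe at $P$* if $\mathcal I_P(h;\cdot)$ is finite and $\mathcal I_P(h;\theta+u)=\mathcal I_P(h;\theta)$ for all $\theta$ and all $u\in U$. Its average improvement $\mathcal J_P(h)$ is then the same under every law in $\Gamma$. Call $h$ *safe* if it is safe at every input law. We seek the safe update with the largest $\mathcal J_P$.

### 3.2 Which safe update is best

Given a matrix $G\succeq0$, first regress out the features of the directions that no label reads:

$$\tilde z=z_\eta-G_{\eta c}G_{cc}^+z_c,\qquad S=G_{\eta\eta}-G_{\eta c}G_{cc}^+G_{c\eta}.$$

Then solve a convex program over $\mathcal M=\{M\succ0:M_{aa}=I+V\}$:

$$\mathcal V(G)=\inf_{M\in\mathcal M}\Phi_S(M),\qquad \Phi_S(M)=\operatorname{tr}\{S(M-2I+M^{-1})\}\ge0.\tag{2}$$

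Call $G$ *regular* if $S\succ0$ or $U=\ker F$. The program then has a unique minimizer $M_G$, and we set

$$h_G=\tilde z(x_1)^\top(I-M_G^{-1})\,y.\tag{3}$$

For other $G$, Lemma 1 in Appendix A defines $h_G$ by a limit. The *equalized update* is $h_n^*=h_{G_n}$. Note that $G_n$ includes the input being served.

**Theorem 1 (The equalized update is the uniformly best safe update).** *Fix any $F$, $U$, $V$ and $n\ge1$, and let $\mathcal V_n(P)=\mathbb E\,\mathcal V(G_n)$.*

*(i) $h_n^*$ is safe, and $\mathcal J_P(h_n^*)=\mathcal V_n(P)\ge0$ for every input law $P$.*

*(ii) Every safe update $h$ has $\mathcal J_P(h)\le\mathcal V_n(P)$ for every $P$. Equality at $P$ forces $h=h_n^*$ almost surely on the event that $G_n$ is regular.*

*(iii) If $P$ is known, then $h_G$ is safe at $P$ and attains $\mathcal V(G)$. No update safe at $P$ attains more. For regular $G$, no other attains as much.*

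*(iv) If $U=\ker F$, an update that is not safe at $P$ has worst-case average improvement $-\infty$ over $\Gamma$ under $P$.*

When $U=\ker F$, the set $\mathcal M$ is the single point $I+V$ and $h_G$ is the projected update. Parts (iii) and (iv) then give the source's Theorem 1.

### 3.3 What safety costs

With weak reads, an update can have a finite worst case without being safe. The next result optimizes over all updates. It also treats the class $\Gamma^+$ of laws with finite second moments and $\mathbb E\,aa^\top\succeq V$, in which the past supplies only a lower bound on the size of the change.

**Theorem 2 (Exact worst cases).** *Let $P$ be known.*

*(i) The largest worst-case average improvement over $\Gamma$ is*

$$\mathcal V^\Gamma=\min\{\Phi_S(M):M\in\mathcal M,\ M\succeq I\}.$$

*The almost surely unique optimal update is $\tilde z^\top(I-M^{-1})y$, for any minimizer $M$.*

*(ii) Over $\Gamma^+$ it is $\mathcal V^+=\inf\{\Phi_S(M):M\succ0,\ M_{aa}\succeq I+V\}$, and an update safe at $P$ attains it.*

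*(iii) $\mathcal V^+\le\mathcal V(G)\le\mathcal V^\Gamma$. Suppose $S\succ0$. If $M_G^{-1}SM_G^{-1}\preceq S$, the three values agree and $h_G$ attains all of them. This condition always holds when $a$ is scalar.*

Safety is therefore free when only a lower bound on the size is trusted. Over $\Gamma$ it can have a cost: Remark 1 in Appendix C has $\mathcal V(G)<\mathcal V^\Gamma$.

### 3.4 What the weak reads add

Let $e$ be the residual of $z_a$ after least squares on $z_U$ under $P$, and let $K=\mathbb E\,ee^\top$. The projected update is $e^\top V(I+V)^{-1}y_a$. It is safe at $P$, with average improvement

$$g(G)=\operatorname{tr}\{KV^2(I+V)^{-1}\}.$$

**Proposition 1 (Gain over the projection).** *With $\lambda=\lambda_{\min}(V)$,*

$$g(G)\le\mathcal V(G)\le\mathcal V^\Gamma\le(1+1/\lambda)\,g(G).$$

*For every $\lambda$, the ratio $\mathcal V/g$ comes arbitrarily close to $1+1/\lambda$. If $S\succ0$, then $\mathcal V(G)>g(G)$ exactly when $S_{ab}\ne0$.*

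So with weak reads the projection is generically suboptimal, and under FLAG's threshold the extreme ratio is two. Typical gains can be much smaller, as the source's random instances indicate.

### 3.5 How many inputs are needed

Say that $P$ has *leverage at most $\kappa$* if $z_U^\top G_{UU}^+z_U\le\kappa$ almost surely.

**Theorem 3 (The price of an unknown input law).** *Let $d\ge1$.*

*(i) $\mathcal V_n(P)$ is nondecreasing in $n$ and tends to $\mathcal V(G)$. The gap is $O(1/n)$ if $G\succ0$ and $\mathbb E|z|^4<\infty$.*

*(ii) If $P$ has leverage at most $\kappa$ and $n\ge1+8\kappa(\log d+1/\epsilon)$, then $\mathcal V_n(P)\ge(1-\epsilon)g(G)$.*

*(iii) Let $U=\ker F$, so that $\mathcal V=g$, and let the features range over $\mathbb R^k$. Suppose $\kappa\ge d+1$, $0<\epsilon\le\frac12$ and $n<\frac14\kappa(\log d+1/\epsilon)$. Then there is a $P$ of leverage at most $\kappa$ under which every safe update has $\mathcal J_P<(1-\epsilon)g(G)$.*

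## 4 SERVING THE EQUALIZED UPDATE

**One input or a batch.** To serve an input, add it to the stored second moment, solve (2) and apply (3). The program's size depends on the number of gains and not on $n$. A batch can share one solution, provided $G_n$ includes the whole batch.

**No weak reads.** If $U=\ker F$ and $A=\sum_{i\ge2}z_U(x_i)z_U(x_i)^\top$ is invertible, the Sherman–Morrison formula gives a closed form. Take the projected update estimated from $x_2,\dots,x_n$ and divide it by $1+z_U(x_1)^\top A^{-1}z_U(x_1)$.

Appendix F.1 of the source estimates $G$ from inputs that precede the scored ones, which is the unsafe version of Section 2. Estimating it on the scored batch itself gives $h_n^*$ in this case, and Theorem 1 shows that this choice is optimal.

**Other noise.** The improvement of $h_n^*$ depends on the noise only through its mean and covariance. Theorem 1(i) therefore holds for any centred noise with covariance $\sigma^2I$ and any law of $a$ with second moment $V$.

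## 5 RELATED WORK

**Safe and robust decisions.** The model, the notion of safety and the projected update are due to Anonymous (2026). Fixing the law of the identified part and freeing the rest follows Giacomini & Kitagawa (2021), and Aradillas Fernández et al. (2024) solve treatment choice over such classes. Worst-case improvement over a null predictor is the criterion of Meinshausen & Bühlmann (2015). Saddle points between linear rules and Gaussian priors are well known under covariance uncertainty (Verdú & Poor, 1984; Nguyen et al., 2019), and Theorem 2(i) applies that method. The method cannot give Theorem 1 (Remark 1).

**Risk identities.** Our upper bound uses the integration by parts of Stein (1981) and the link between Bayes risk and Fisher information of Brown (1971). Bickel (1981) minimizes Fisher information over densities that need not be Gaussian mixtures to obtain asymptotic minimax risks. Here the safety constraint makes such a relaxation exact.

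**Using the served input.** Including the test point to gain exchangeability is the idea behind conformal prediction (Vovk et al., 2005). Venn multicalibration (van der Laan & Alaa, 2025) uses it to make residuals exactly orthogonal to a function class in expectation. That is the mechanism of Theorem 1(i) when $U=\ker F$. Our converse uses the completeness argument of Halmos (1946). The order $\kappa(\log d+1/\epsilon)$ and its coupon-collector obstruction are familiar from sampled least squares (Hsu et al., 2011; Epperly et al., 2026). Theorem 1 lets us prove the lower bound for every safe update.

## 6 CONCLUSION

A best safe update exists even when the unread directions are weakly read and the input law is unknown, and a small convex program computes it. The result keeps the source's squared error and its known factors and readouts. Its guarantee averages over the sampled inputs and is not conditional on them. With weak reads and an unknown law together, optimality is proved among safe updates only. Estimated readouts and log loss remain open.

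## A HOW IS THE EQUALIZED UPDATE BUILT?

This appendix constructs $h_G$ and computes its improvement.

**A fixed geometry.** Let $\Omega$ be a probability space with expectation $\langle\cdot\rangle$. It carries a vector $z$ with $\langle zz^\top\rangle=G$ and an independent $\xi\sim\mathcal N(0,I_m)$, drawn from the seed. An update is a jointly measurable function $h$ of $y$ and a point of $\Omega$. Its improvement is

$$\mathcal I(\theta)=\mathbb E_\eta\langle(z^\top\theta)^2-(h-z^\top\theta)^2\rangle,$$

where $\mathbb E_\eta$ averages over $y\sim\mathcal N(\eta,I)$. Safety and $\mathcal J$ are defined as before. A known $P$ is the case in which $\Omega$ holds the inputs and the seed.

We have $\langle\tilde z\tilde z^\top\rangle=S$, $\langle\tilde zz_c^\top\rangle=0$ and

$$z^\top\theta=\tilde z^\top\eta+z_c^\top(c+G_{cc}^+G_{c\eta}\eta).$$

Put $p(y)=\langle h\tilde z\rangle$, $q(y)=\langle h^2\rangle$ and $o(\eta)=\mathbb E_\eta\langle hz_c\rangle$. The improvement is finite exactly when $\mathbb E_\eta q<\infty$, and then

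$$\mathcal I(\theta)=\mathbb E_\eta[2p(y)^\top\eta-q(y)]+2\,o(\eta)^\top(c+G_{cc}^+G_{c\eta}\eta).\tag{4}$$

For $h=\tilde z^\top Ly+\xi^\top Ny$ with $m\times m$ matrices $L$ and $N$, this becomes

$$\mathcal I(\theta)=\eta^\top Q\eta-\operatorname{tr}W,\qquad W=L^\top SL+N^\top N,\qquad Q=SL+L^\top S-W.\tag{5}$$

Here $Q\preceq S$, because $S-Q=(I-L)^\top S(I-L)+N^\top N$.

Now take $N=0$ and $L=I-M^{-1}$ for any $M\succ0$. Then

$$Q=S-M^{-1}SM^{-1}=\nabla\Phi_S(M),\qquad \operatorname{tr}\{Q(M-I)\}-\operatorname{tr}W=\Phi_S(M).\tag{6}$$

The second identity follows from $(M-I)-M^{-1}(M-I)M^{-1}-(I-M^{-1})^2=M-2I+M^{-1}$.

**Lemma 1 (Construction).** *There are Borel functions $L,N$ of $G\succeq0$ such that $h_G=\tilde z^\top Ly+\xi^\top Ny$ is safe in every geometry with second moment $G$, has $\mathcal J=\mathcal V(G)$, and satisfies $\operatorname{tr}W\le\operatorname{tr}(G_{aa}V)$. For regular $G$ it is given by (3).*

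*Proof. Step 1: regular $G$.* If $U=\ker F$, then $\mathcal M$ is a point. If $S\succ0$, then

$$\Phi_S(M)\ge\lambda_{\min}(S)\operatorname{tr}(M-2I+M^{-1}),$$

which diverges when an eigenvalue of $M$ tends to $0$ or $\infty$. The second derivative of $\Phi_S$ along a symmetric $D\neq0$ is $2\operatorname{tr}(SM^{-1}DM^{-1}DM^{-1})>0$. So a unique minimizer exists.

At the minimizer, $\operatorname{tr}(QD)=0$ for every symmetric $D$ with $D_{aa}=0$. Hence $Q$ vanishes outside its $aa$ block, and (5) shows that (3) is safe. Since $(M_G-I)_{aa}=V$, equation (6) gives

$$\mathcal J=\operatorname{tr}(Q_{aa}V)-\operatorname{tr}W=\mathcal V(G).$$

As $\mathcal V(G)\ge0$ and $Q\preceq S$, we get $\operatorname{tr}W\le\operatorname{tr}(S_{aa}V)\le\operatorname{tr}(G_{aa}V)$.

*Step 2: other $G$.* Apply Step 1 to $S+\tau I$ with $\tau>0$, obtaining $L_\tau,Q_\tau,W_\tau$. The bound on $\operatorname{tr}W_\tau$ keeps $S^{1/2}L_\tau$ and $\sqrt\tau L_\tau$ bounded as $\tau\downarrow0$.

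By the Tarski–Seidenberg theorem, the minimizer in Step 1 is a semialgebraic, hence Borel, function of its matrix argument. A bounded semialgebraic function of one variable has one-sided limits (van den Dries, 1998, Chapters 2–3). We may therefore define the Borel functions

$$L=(S^{1/2})^+\lim_{\tau\downarrow0}S^{1/2}L_\tau,\qquad N=\lim_{\tau\downarrow0}\sqrt\tau L_\tau.$$

Since $\tau L_\tau\to0$, the matrices $Q_\tau$ and $W_\tau$ converge to the $Q$ and $W$ of (5). So $Q$ vanishes outside its $aa$ block, and the trace bound persists. Finally, $\Phi_{S+\tau I}$ decreases pointwise to $\Phi_S$, so its minimum decreases to $\mathcal V(G)$. Thus $\mathcal J=\mathcal V(G)$. □

The random term serves only to make the improvement exactly constant along $U$. By (5), dropping it cannot lower the improvement at any $\theta$.

## B WHY CAN NO SAFE UPDATE DO BETTER?

This appendix proves Theorem 1, first in a fixed geometry and then for an unknown input law.

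### B.1 A bound that needs no prior

If $M\succeq I$, then $\mathcal N(0,M)$ is the law of $y$ under a Gaussian prior, and a Bayes argument bounds $\mathcal J$ by $\Phi_S(M)$. Otherwise no prior produces this law. For safe updates the bound holds all the same.

**Lemma 2 (Upper bound).** *In a fixed geometry, let $h$ be safe with $\mathcal J>-\infty$. For every $M\in\mathcal M$,*

$$\mathcal J\le\Phi_S(M)-\mathbb E_{y\sim\mathcal N(0,M)}\big\langle\{h-\tilde z^\top(I-M^{-1})y\}^2\big\rangle.$$

*Proof. Outline.* We write the improvement as a linear functional of the density of $y$. Safety forces this functional to depend only on the marginal of $y_a$. We then replace the true density by another with the same marginal and complete a square.

*Step 1: the functional.* Let $\varphi_M$ be the $\mathcal N(0,M)$ density and $\varphi=\varphi_I$. Since $\mathbb E_\eta q<\infty$ for all $\eta$,

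$$\int(1+q)\,e^{t|y|}\varphi\,dy<\infty\quad\text{for all }t.\tag{7}$$

Cauchy–Schwarz gives $|p|^2\le\|S\|q$. Define

$$T(f)=\int\big[2p^\top(yf+\nabla f)-qf\big]\,dy.$$

Invariance in $c$ and (4) give $o\equiv0$. For $f=\varphi(\cdot-\eta)$ we have $yf+\nabla f=\eta f$. Hence $T(\varphi(\cdot-\eta))=\mathcal I(\theta)$.

*Step 2: only the marginal matters.* Let $j$ index a coordinate of $b$, and write $\partial_j=\partial/\partial y_j$. By (7) we may differentiate the last identity in $\eta_j$ under the integral. Safety then gives

$$T\big(\partial_j(\varphi\,e^{\eta^\top y})\big)=0\qquad\text{for all }\eta\in\mathbb R^m.$$

By (7) the left side is an entire function of $\eta\in\mathbb C^m$. It therefore also vanishes at $\eta=is$ for real $s$.

For $f\in C_c^\infty$, Fourier inversion of $f/\varphi$ gives $f(y)=\int\varphi(y)e^{is^\top y}w(s)\,ds$ with $w$ a Schwartz function. Derivatives in $y$ introduce only polynomial factors in $s$ and $y$. So Fubini's theorem applies, and $T(\partial_jf)=0$.

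Fix $\beta\in C_c^\infty(\mathbb R)$ with integral one. The function $f-\beta(y_j)\int f\,dy_j$ is $\partial_j$ of a function in $C_c^\infty$, so $T$ annihilates it. Applying this to each coordinate of $b$ in turn shows that, on $C_c^\infty$, $T(f)$ depends only on $\int f\,dy_b$.

*Step 3: truncations with a common marginal.* For $M\in\mathcal M$, factor

$$\varphi_M(y)=\varphi_{I+V}(y_a)\,\varphi_D(y_b-Ay_a),$$

where $Ay_a$ and $D\succ0$ are the conditional mean and covariance of $y_b$. Take a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to one near zero. Set

$$\psi_{t,M}=k_t\,\chi(|y_a|/t)\,\chi(|y_b-Ay_a|/t)\sqrt{\varphi_M},\qquad k_t^{-2}=\int\chi(|u|/t)^2\varphi_D(u)\,du.$$

If $b$ is absent, omit its factors. We have $k_t\to1$ as $t\to\infty$. The $y_a$-marginal of $\psi_{t,M}^2$ is $\chi(|y_a|/t)^2\varphi_{I+V}(y_a)$, whatever $M$ is. With $M_0=\operatorname{diag}(I+V,I)$, Step 2 gives

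$$T(\psi_{t,M}^2)=T(\psi_{t,M_0}^2).\tag{8}$$

The density $\varphi_{M_0}$ is that of $y$ when $a\sim\mathcal N(0,V)$ and $b=0$. So $\mathcal J>-\infty$ implies $\int q\varphi_{M_0}<\infty$, and Fubini's theorem gives $T(\varphi_{M_0})=\mathcal J$. For large $t$, both $\psi_{t,M_0}^2$ and its gradient are bounded by a fixed multiple of $(1+|y|)\varphi_{M_0}$. By dominated convergence, the right side of (8) tends to $\mathcal J$.

*Step 4: completing the square.* Write $\psi_t=\psi_{t,M}$ and $r_t=y\psi_t+2\nabla\psi_t$. Then

$$T(\psi_t^2)=\int r_t^\top Sr_t\,dy-\int\big\langle(h\psi_t-\tilde z^\top r_t)^2\big\rangle\,dy.$$

As $t\to\infty$, $\psi_t\to\sqrt{\varphi_M}$ pointwise, and $r_t\to(I-M^{-1})y\sqrt{\varphi_M}$ pointwise and in $L^2$. The first integral tends to $\operatorname{tr}\{S(I-M^{-1})M(I-M^{-1})\}=\Phi_S(M)$. Fatou's lemma applied to the second finishes the proof. □

### B.2 Proof of Theorem 1

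**Part (iii).** Lemma 1 gives attainment. Lemma 2 gives the upper bound on taking the infimum over $M$. For regular $G$, Lemma 2 at $M=M_G$ gives uniqueness.

**The geometry of a sample.** For a tuple $\mathbf x=(x_1,\dots,x_n)$, let $\Omega$ hold the seed and an independent uniform permutation $\pi$. Take $z=z(x_{\pi(1)})$ and evaluate $h$ at the permuted tuple. This geometry has second moment $G_n$. Write $\mathcal I_{\mathbf x}$ and $\mathcal J_{\mathbf x}$ for the improvement and its average in it. The function $\mathcal I_{\mathbf x}$ is symmetric in $\mathbf x$, and exchangeability gives

$$\mathcal I_P(h;\theta)=\mathbb E\,\mathcal I_{\mathbf x}(h;\theta).\tag{9}$$

Since $\mathcal I_{\mathbf x}\le\theta^\top G_n\theta$, Tonelli's theorem allows averages over $\mathbf x$ and $a$ to be exchanged.

**Part (i).** Permutations leave $G_n$ unchanged, so $h_n^*$ is the update of Lemma 1 in the geometry of every sample. It is safe there, with $\mathcal J_{\mathbf x}=\mathcal V(G_n)$. Its mean square there is

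$$\eta^\top W\eta+\operatorname{tr}W\le(1+|\eta|^2)\operatorname{tr}\{(G_n)_{aa}V\},$$

which is integrable over $\mathbf x$. So $\mathcal I_P$ is finite, and (9) proves the claim.

**Part (ii).** Let $h$ be safe. We show that it is safe in the geometry of every sample.

Fix $\mathbf x$, $\theta$ and $u\in U$. Safety at the empirical law of $\mathbf x$ makes $\mathcal I_{\mathbf x'}$ finite for every tuple $\mathbf x'$ formed from entries of $\mathbf x$. Put $\Delta(\mathbf x')=\mathcal I_{\mathbf x'}(h;\theta+u)-\mathcal I_{\mathbf x'}(h;\theta)$. Safety at the law $\sum_i\alpha_i\delta_{x_i}$ and (9) give

$$\sum_{i_1,\dots,i_n}\alpha_{i_1}\cdots\alpha_{i_n}\,\Delta(x_{i_1},\dots,x_{i_n})=0$$

for every probability vector $\alpha$. A homogeneous polynomial that vanishes on the simplex is zero. By symmetry, its coefficient of $\alpha_1\cdots\alpha_n$ is $n!\,\Delta(\mathbf x)$. Hence $\Delta(\mathbf x)=0$, as required.

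Lemma 2 now gives $\mathcal J_{\mathbf x}(h)\le\mathcal V(G_n)$ for every $\mathbf x$, and averaging gives $\mathcal J_P(h)\le\mathcal V_n(P)$. Equality forces $\mathcal J_{\mathbf x}(h)=\mathcal V(G_n)$ for almost every $\mathbf x$. Where $G_n$ is regular, Lemma 2 at $M_{G_n}$ then gives $h=h_n^*$ for almost all $(y,\omega)$ and every permutation, the identity included.

**Part (iv).** Here $\eta=a$. Suppose the worst case under $P$ exceeds $-\infty$. The law with $c=0$ then has a finite average, so $\int q\varphi_{I+V}<\infty$. Because $V\succ0$, the ratio $\varphi(y-a)/\varphi_{I+V}(y)$ is bounded in $y$, locally uniformly in $a$. Hence $\mathcal I_P$ is finite everywhere and $o$ is continuous.

By (4), replacing $c=0$ with $c=-t\,o(a)/(1+|o(a)|)$ changes the average by

$$-2t\,\mathbb E\frac{|o(a)|^2}{1+|o(a)|}.$$

This is bounded below as $t\to\infty$ only if $o\equiv0$. In that case $h$ is safe at $P$. □

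## C WHAT CAN AN UNRESTRICTED UPDATE GAIN?

This appendix proves Theorem 2 and Proposition 1, and shows why Lemma 2 is needed.

For $M\succeq I$, let $\pi_M$ be the law with $\eta\sim\mathcal N(0,M-I)$ and $c=-G_{cc}^+G_{c\eta}\eta$. Under it, $z^\top\theta=\tilde z^\top\eta$ and $\mathbb E[\eta\mid y]=(I-M^{-1})y$. Every update therefore satisfies

$$\mathbb E_{\pi_M}\mathcal I=\Phi_S(M)-\mathbb E\{h-\tilde z^\top(I-M^{-1})y\}^2.\tag{10}$$

**Proof of Theorem 2(i).** We first show that the minimum exists. Rotate $b=(b',b'')$ so that $b''$ spans $\ker S_{bb}$. Since $S\succeq0$, its rows and columns indexed by $b''$ vanish. Let the subscript $1$ denote the $(a,b')$ block.

Because $(M^{-1})_1\succeq(M_1)^{-1}$, replacing $M$ by $\operatorname{diag}(M_1,I)$ preserves feasibility and does not increase $\Phi_S$. Moreover, $S_1+\operatorname{diag}(I,0)\succ0$ and $M_{aa}$ is fixed, so $\operatorname{tr}(S_1M_1)\to\infty$ as $\|M_1\|\to\infty$. The feasible set is closed, so a minimizer $M$ exists.

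By (6), $\operatorname{tr}\{Q(M'-M)\}\ge0$ for every feasible $M'$. Under any law in $\Gamma$, the matrix $M'=I+\mathbb E\,\eta\eta^\top$ is feasible. So $\tilde z^\top(I-M^{-1})y$ has average improvement

$$\operatorname{tr}\{Q(M'-I)\}-\operatorname{tr}W\ge\Phi_S(M).$$

Conversely, $\pi_M\in\Gamma$, and (10) shows that every other update averages strictly less than $\Phi_S(M)$ under it. □

**Proof of Theorem 2(ii).** Let $S\succ0$. A minimizer $M$ exists as in Lemma 1. Variations with $D_{aa}=0$ show that $Q$ vanishes outside its $aa$ block, so $\tilde z^\top(I-M^{-1})y$ is safe at $P$. Variations $D\succeq0$ show that $Q\succeq0$.

The variation toward $M_0$ gives $\operatorname{tr}\{Q_{aa}(I+V-M_{aa})\}\ge0$. The reverse inequality holds because $M_{aa}\succeq I+V$. Hence (6) gives

$$\operatorname{tr}(Q_{aa}V)-\operatorname{tr}W=\Phi_S(M).$$

Since $Q_{aa}\succeq0$, the update averages at least $\Phi_S(M)$ throughout $\Gamma^+$.

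If $Mu=\mu u$ with $u\ne0$, then $0\le u^\top Qu=(1-\mu^{-2})u^\top Su$, so $\mu\ge1$. Thus $M\succeq I$ and $\pi_M\in\Gamma^+$, and (10) gives the matching upper bound.

For singular $S$, let $M_\tau$ be the minimizer for $S+\tau I$. The limit in Step 2 of Lemma 1 yields a safe update with $Q\succeq0$ and $\operatorname{tr}(Q_{aa}V)-\operatorname{tr}W=\mathcal V^+$. Under $\pi_{M_\tau}\in\Gamma^+$, no update exceeds $\Phi_S(M_\tau)\le\Phi_{S+\tau I}(M_\tau)$, and the last quantity tends to $\mathcal V^+$. □

**Proof of Theorem 2(iii).** The three feasible sets are nested, which orders the values. The stated condition says that $Q\succeq0$ at $M_G$. The eigenvalue argument above then gives $M_G\succeq I$, so $\mathcal V^\Gamma=\mathcal V(G)$. Also, $h_G$ averages at least $\mathcal V(G)$ throughout $\Gamma^+$, so $\mathcal V^+=\mathcal V(G)$. If $a$ is scalar, then $Q_{aa}V=\mathcal V(G)+\operatorname{tr}W\ge0$, so $Q\succeq0$. □

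**Proof of Proposition 1.** Put $C=V(I+V)^{-1}$. Since $\mathbb E\,ez_U^\top=0$, the projected update improves by

$$2a^\top KCa-a^\top CKCa-\operatorname{tr}(CKC).$$

It is therefore safe at $P$, with average $\operatorname{tr}(KCV)=g(G)$. Theorem 1(iii) gives $g\le\mathcal V$.

Some law in $\Gamma$ takes $(b,c)$ linear in $a$ with $z^\top\theta=e^\top a$. Under it, no update improves by more than $\mathbb E(e^\top a)^2=\operatorname{tr}(KV)$. Since $V\preceq(1+1/\lambda)CV$, the upper bound follows. For sharpness, average (1), divide by $(1-\rho^2)\lambda^2/(1+\lambda)$, and let $\rho\uparrow1$ and $\gamma\downarrow0$.

Let $S\succ0$. The projected update is $\tilde z^\top Ly$ with

$$L=\begin{pmatrix}C&0\\-S_{bb}^{-1}S_{ba}C&0\end{pmatrix}.$$

If $\mathcal V=g$, uniqueness gives $L=I-M_G^{-1}$. This matrix is symmetric, so $S_{ba}=0$. Conversely, if $S_{ba}=0$, then $M_0$ is stationary by (6), and $\Phi_S(M_0)=g$. □

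**Remark 1 (No prior need certify the optimum).** Take $F=I_3$, let $U$ be spanned by $u=(1,-1,1)^\top$, and work in the standard basis. Let $(t_1,t_2,t_3)=(\frac14,\frac12,t)$ with $t$ slightly above one. Put $M=\operatorname{diag}(1/t_i)$ and

$$Q=B^\top\begin{pmatrix}15/16&7s/8\\7s/8&3/4\end{pmatrix}B,\qquad B=\begin{pmatrix}1&0&-1\\0&1&1\end{pmatrix},\qquad s=.99.$$

Then $Qu=0$ and $Q_{33}=-.045$. Define $G=S$ by $S_{ij}=Q_{ij}/(1-t_it_j)$, so that $Q=S-M^{-1}SM^{-1}$.

The leading block of $S$ is $\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)\succ0$. As $t\downarrow1$, the entries $S_{13}$ and $S_{23}$ stay bounded while $S_{33}\to+\infty$. So $S\succ0$ for $t$ near one. Also $M-I\to\operatorname{diag}(3,1,0)$, which is positive definite on $u^\perp$. We may therefore take $V$ to be the compression of $M-I$ to $u^\perp$.

Now $M$ is feasible and stationary, so $M_G=M$. It has the eigenvalue $1/t<1$, and uniqueness gives $\mathcal V(G)<\mathcal V^\Gamma$. Under every law in $\Gamma$, the update of Theorem 2(i) thus beats $h_G$. So $h_G$ is not Bayes for any of these laws.

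## D HOW MANY INPUTS DOES SAFETY NEED?

This appendix proves Theorem 3.

**Part (i).** For $\Psi\succeq0$,

$$\operatorname{tr}(S\Psi)=\min_D\operatorname{tr}\Big\{G\begin{pmatrix}I\\D\end{pmatrix}\Psi\begin{pmatrix}I\\D\end{pmatrix}^{\!\top}\Big\}.$$

So $\mathcal V$ is an infimum of functionals $G\mapsto\operatorname{tr}(GA)$ with $A\succeq0$. It is therefore concave, monotone and positively homogeneous. Evaluating (2) at $M_0$ gives $0\le\mathcal V(G)\le\operatorname{tr}(G_{aa}V)$.

The matrix $G_{n+1}$ is the average of its $n+1$ leave-one-out versions. Concavity thus gives $\mathcal V_n\le\mathcal V_{n+1}\le\mathcal V(G)$. Almost surely, $G_n\to G$ and the range of $G_n$ lies in that of $G$. Hence for each $\epsilon\in(0,1)$, eventually $G_n\succeq(1-\epsilon)G$. Fatou's lemma gives convergence.

If $G\succ0$, the second derivative in Lemma 1 is positive definite, so the implicit function theorem makes $\mathcal V$ smooth near $G$. Together with linear growth, this gives a constant $C_G$ such that, for all $G'\succeq0$,

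$$|\mathcal V(G')-\mathcal V(G)-D\mathcal V(G)[G'-G]|\le C_G\|G'-G\|_F^2.$$

Take $G'=G_n$ and average. The linear term has mean zero, and $\mathbb E\|G_n-G\|_F^2=O(1/n)$.

**Part (ii).** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1 and Remark 5.3). Let the $A_i$ be independent matrices of dimension at most $d$, with $0\preceq A_i\preceq\kappa I$ and $\sum_i\mathbb EA_i=\mu I$. Then

$$\Pr\Big\{\lambda_{\min}\Big(\sum_iA_i\Big)\le\mu/2\Big\}\le d\,e^{-\mu/(8\kappa)}.$$

Let $K_n$ be the matrix $K$ computed from $G_n$. Proposition 1, applied to the empirical law, gives $\mathcal V(G_n)\ge g(G_n)$. It therefore suffices to prove $\mathbb EK_n\succeq(1-\epsilon)K$. This is immediate if $G_{UU}=0$, so assume otherwise.

Fix a vector $\alpha$ and put $e_i=\alpha^\top e(x_i)$. Whiten $z_U(x_i)$ on the range of $G_{UU}$ to get $u_i$. Then $\mathbb Eu_iu_i^\top=I$, $|u_i|^2\le\kappa$ and $\mathbb Ee_iu_i=0$. With $s=\frac1n\sum_ie_iu_i$ and $H=\frac1n\sum_iu_iu_i^\top$,

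$$\alpha^\top K_n\alpha=\frac1n\sum_ie_i^2-s^\top H^+s\ge0.$$

If $H\succeq I/4$, the subtracted term is at most $4|s|^2$, and $\mathbb E|s|^2\le\kappa\,\mathbb Ee_1^2/n$.

Otherwise it is at most $\frac1n\sum_ie_i^2$. In that case, since $n\ge2$, the event $\lambda_{\min}(\sum_{j\ne i}u_ju_j^\top)\le(n-1)/2$ occurs for every $i$. This event is independent of $e_i$. Combining the two cases,

$$\mathbb EK_n\succeq\Big(1-\frac{4\kappa}n-d\,e^{-(n-1)/(8\kappa)}\Big)K.$$

At the stated $n$, the two losses are at most $\epsilon/2$ and $e^{-1/\epsilon}\le\epsilon/2$.

**Part (iii).** Let only the first coordinate of $z_a$ be nonzero, so that $K$ and $K_n$ can be treated as scalars. By Theorem 1(ii), it suffices to find $P$ with $\mathbb EK_n<(1-\epsilon)K$. The hypothesis implies $n<\kappa/(2\epsilon)$ or $n<\frac\kappa2\log d$.

In both cases an input has type $j\in\{1,\dots,d\}$ with probability $1/\kappa$ each, and then $z_U$ is the $j$th unit vector. It has type $0$ with the remaining probability $p_0>0$.

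*Case 1: $n<\kappa/(2\epsilon)$.* Let $z=0$ on type $0$, and let $z_a$ be an independent uniform sign on the other types. The leverage is at most $\kappa$, and $K=d/\kappa$. A nonzero type seen $n_j\ge1$ times has expected residual sum of squares $n_j-1$. Therefore

$$1-\frac{\mathbb EK_n}K=\frac\kappa n\{1-(1-1/\kappa)^n\}\ge\frac\kappa{n+\kappa}>\epsilon.$$

The middle step uses $1-e^{-t}\ge t/(1+t)$, and the last uses $\epsilon\le\frac12$.

*Case 2: $n<\frac\kappa2\log d$.* Let $z_a$ be the indicator of type $0$. On that type set $z_U=\tau(1,\dots,1)$ with $0<\tau\le d^{-1/2}$. Then $G_{UU}\succeq I/\kappa$, so the leverage is at most $\kappa$ and $K\ge p_0-\kappa d\tau^2$.

If some type $j\ge1$ is missing from the sample, then $z_a=z_{U,j}/\tau$ on the sample, and $K_n=0$. Otherwise $K_n$ is at most the share of inputs of type $0$. Let $Y$ count the nonzero types missing from $n-1$ draws. It follows that $\mathbb EK_n\le p_0\Pr(Y=0)$.

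Since $\kappa\ge2$, the mean of $Y$ satisfies

$$\mu=d(1-1/\kappa)^{n-1}\ge d\,e^{-(n-1)/(\kappa-1)}>1.$$

Also $\mathbb EY^2\le\mu+\mu^2$, because $1-2/\kappa\le(1-1/\kappa)^2$. Cauchy–Schwarz gives $\Pr(Y=0)\le1/(1+\mu)<\frac12$, and this bound does not depend on $\tau$. For small $\tau$ we conclude that $\mathbb EK_n<K/2\le(1-\epsilon)K$. □
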